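# Invariance Entropy inside Control Sets on Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Da Silva and Kawan bounded the invariance entropy of a control set $D$ by the infimum $\Lambda(D)$ of the sums of positive Lyapunov exponents in its interior. We ask whether this bound is exact without hyperbolicity. Consider a smooth control-affine system on a surface, and let $D$ be a relatively compact control set with nonempty interior on whose closure the Lie algebra rank condition holds. We prove that for every compact $K\subset\operatorname{int}D$ of positive volume, $\Lambda(D)$ is the infimum of $h_{\rm inv}(K,Q)$ over the compact sets $Q\subset D$. If the equilibria are linearly controllable, then also $h_{\rm inv}(K,D)=\Lambda(D)$ along an increasing family of such control sets obtained by scaling the control range, with at most countably many exceptions. Exceptions occur, and both statements fail in every dimension greater than two.

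**Keywords:** Invariance entropy; Control sets; Surfaces; Floquet multipliers; Universally regular controls; Flux lemma

## 1 Introduction

The invariance entropy $h_{\rm inv}(K,Q)$ is the exponential growth rate of the number of open-loop controls needed to keep a system in $Q$ when its initial state ranges over $K$. It was defined by Colonius and Kawan [4] and is closely related to the feedback entropy of Nair, Evans, Mareels and Moran [17]; see also the monograph [11]. For a relatively compact control set $D$ satisfying an accessibility condition, Da Silva and Kawan [7, Thm. 3.14, Cor. 3.15] proved that
$$h_{\rm inv}(K,D)\le\Lambda(D):=\inf_{(u,x)}\limsup_{t\to\infty}\frac1t\log^+\big\|(\mathrm d\varphi_{t,u})_x^\wedge\big\|.\tag{1}$$
The infimum is taken over the trajectories that stay in a compact subset of $\operatorname{int}D$, with controls bounded away from the boundary of the control range. They compare (1) with Kozlovski's formula [15] for the topological entropy of $C^\infty$-maps. Kozlovski's formula, however, is an identity, and it needs no hyperbolicity. We ask whether $\Lambda(D)$ is an exact value in similar generality.

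Equality is known for one-dimensional single-input systems [10, 11] and for uniformly hyperbolic chain control sets that are graphs over the space of controls [7, 12]. The more general lower bounds of Kawan and Da Silva [14] and Kawan [13] still need a hyperbolic or partially hyperbolic splitting, and they subtract an entropy term from the exponents. This term reflects the fact that volume escapes from a horseshoe more slowly than from any of its periodic orbits. A periodic control can create a horseshoe already in the plane, so one would expect (1) to lose its sharpness in dimension two.

We show that this happens only in dimension three. Since (1) sees only trajectories that stay away from $\partial D$, the matching entropy is that of the compact subsets of $D$. For a smooth control-affine system on any surface, with $\operatorname{int}D\neq\emptyset$ and the Lie algebra rank condition on the compact set $\operatorname{cl}D$, we prove
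$$\inf_{Q\subset D\text{ compact}}h_{\rm inv}(K,Q)=\Lambda(D)\tag{2}$$
for all compact $K\subset\operatorname{int}D$ of positive volume. No invariant splitting and no genericity is assumed. The argument occupies four sections.

In Section 3, we express $\Lambda(D)$ through the multipliers of periodic trajectories and prove the inequality "$\le$" in (2), in any dimension. This is a small refinement of (1). As in [7, 10], it comes from stabilizing a periodic trajectory.

In Section 4, we prove a dichotomy on surfaces. Either all orientation-preserving periodic trajectories in $\operatorname{int}D$ have positive multipliers, or $\Lambda(D)$ is the positive part of the infimal mean divergence. The proof continues a periodic trajectory to period zero, in the spirit of Yorke and Alligood [18]. Coron's universally regular controls [6], which were brought into this subject in [7], keep the continuation away from $\partial D$. We then use the device of Mañé and Bochi [2] of turning a fast direction into a slow one, much as Bochi and Morris [3] do for the lower spectral radius.

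In Section 5, we prove that the set of states in $K$ which a single control can bring to $Q$ at time $\tau$ has volume $O(\tau^2\mathrm e^{-\Lambda(D)\tau})$. The Bowen–Ruelle volume lemma used in [7] is not available, and we replace it by a *flux lemma*: on a surface, the entries of $\mathrm d\varphi_{\tau,u}$, integrated with their signs, grow at most quadratically. This is a version of the principle behind Zeldovich's anti-dynamo theorem [19, 1], and its proof uses the winding of pairs of trajectories, as in Gambaudo and Ghys [8]. When the multipliers are positive, no cancellation occurs in the integral of the trace, and the flux lemma becomes a volume estimate.

Section 6 contains formula (2). For systems with linearly controllable equilibria, it also gives equality in (1) for all but countably many sizes of the control range. Examples show that the exceptional sizes cannot be omitted and that dimension two is optimal.

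## 2 Preliminaries

### 2.1 Notation

Manifolds are smooth, connected and without boundary, and they carry a Riemannian metric with volume $\operatorname{vol}$. A surface need not be compact or orientable. For a linear map $A$ between Euclidean spaces, $A^\wedge$ is the induced map of the full exterior algebras, including degree zero. Thus $\|A^\wedge\|=\prod_i\max\{1,\sigma_i\}$, where the $\sigma_i$ are the singular values. For an endomorphism with eigenvalues $\mu_i$ we put
$$J^+(A):=\prod_i\max\{1,|\mu_i|\}.$$
This is the spectral radius of $A^\wedge$, so $J^+(A)\le\|A^\wedge\|$ and $\|(A^n)^\wedge\|^{1/n}\to J^+(A)$. The letter $C$ denotes constants that may change from line to line but never depend on the time $\tau$ or the control $u$.

### 2.2 Control-Affine Systems

On a $d$-dimensional manifold $M$ we consider
$$\Sigma:\quad\dot x=F_{u(t)}(x),\qquad F_w:=f_0+\sum_{i=1}^m w_if_i,\qquad u\in\mathcal U:=L^\infty(\mathbb R,U).$$
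The $f_i$ are $C^\infty$-vector fields, and $U\subset\mathbb R^m$ is compact and convex with $0\in\operatorname{int}U$. The solutions $\varphi(t,x,u)=\varphi_{t,u}(x)$ are assumed to exist for all times. In the weak$^*$-topology $\mathcal U$ is compact, and $\varphi_{t,u}(x)$ and $(\mathrm d\varphi_{t,u})_x$ are continuous in $(t,x,u)$; see [5] and [11, Thm. 1.1].

A pair $(K,Q)$ with $K$ compact is *admissible* if each $x\in K$ can be kept in $Q$ for all $t\ge0$. Let $r_{\rm inv}(\tau,K,Q)$ be the least number of controls such that each $x\in K$ is kept in $Q$ during $[0,\tau]$ by one of them. Then
$$h_{\rm inv}(K,Q):=\limsup_{\tau\to\infty}\frac1\tau\log r_{\rm inv}(\tau,K,Q).$$

A *control set* is a set $D$ that is maximal with the following property: every $x\in D$ can be kept in $D$ for all $t\geq 0$ and can be steered arbitrarily close to every point of $D$. Throughout the paper we assume:

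**(A)** $D$ is a control set with nonempty interior and compact closure, and the Lie algebra generated by $f_0,\dots,f_m$ spans $T_xM$ at every $x\in\operatorname{cl}D$.

Such a set has the no-return property: a trajectory with both endpoints in $D$ lies in $D$. Let $\mathcal A(D)$ be the set of points that can be steered into $\operatorname{int}D$. It is open and contains $D$. Moreover,
$$\text{every trajectory from }\operatorname{int}D\text{ to }\mathcal A(D)\text{ lies in }\operatorname{int}D.\tag{3}$$
To see this, prolong the trajectory until it ends in $\operatorname{int}D$, and apply the no-return property to all nearby trajectories with the same control.

We call a control *simple* if it is piecewise constant with values in $\operatorname{int}U$. The next lemma is a standard consequence of Krener's theorem.

**2.1 Lemma:** *Let $a\in\mathcal A(D)$ and $b\in\operatorname{int}D$. For all $(x,y)$ near $(a,b)$ there is a simple control steering $x$ to $y$, whose successive values are fixed and whose durations are positive smooth functions of $(x,y)$.*

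**Proof:** The fields $F_w$, $w\in\operatorname{int}U$, generate the same Lie algebra as the $f_i$. Apply Krener's construction [16] to the time-reversed system at $b$. It yields a composition $\Psi_s$ of $d$ flows of such fields, with times $s=(s_1,\dots,s_d)$, such that $s\mapsto\Psi_s^{-1}(b)$ maps an open subset of $(0,\infty)^d$ diffeomorphically onto an open subset of $\operatorname{int}D$. Simple controls are dense in $\mathcal U$, so one of them steers $a$ to a point $z=\Psi_s^{-1}(b)$ of this subset. Differentiating $\Psi_s(\Psi_s^{-1}(b))=b$ shows that $s'\mapsto\Psi_{s'}(z)$ has rank $d$ at $s$. The implicit function theorem gives the claim. $\square$

The derivative at $x$ of the transition map of this control is an isomorphism $T_xM\to T_yM$ that depends smoothly on $(x,y)$. We call it a *steering operator*. By compactness we obtain:

**2.2 Corollary:** *For compact sets $Q\subset\mathcal A(D)$ and $K\subset\operatorname{int}D$ there is $L\ge1$ such that every $x\in Q$ can be steered to every $y\in K$ by a simple control whose steering operator has norm at most $L$.*

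A trajectory from $x$ to $y$ is *locally controllable* if every point near $x$ can be steered to every point near $y$. To verify this property we use the auxiliary system
$$\Sigma^*:\quad\dot x=v(t)F_{w(t)}(x),\qquad (v(t),w(t))\in[\tfrac12,2]\times U,$$
whose trajectories are time reparametrizations of those of $\Sigma$. We call a trajectory of $\Sigma^*$ *regular* on a compact interval if its control stays in a compact subset of $(\frac12,2)\times\operatorname{int}U$ and the linearization of $\Sigma^*$ along it is controllable. By the implicit function theorem, regular trajectories are locally controllable. We need the following consequence of Coron's theorem [6, Thm. 1.3], which is derived in [7, Cor. 3.8 and Step 2 of the proof of Cor. 3.15].

**2.3 Theorem:** *There is a smooth control of $\Sigma^*$ whose trajectory from every $x\in\operatorname{cl}D$ is regular on every interval $[0,\varepsilon]$, $\varepsilon>0$.*

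## 3 Upper Bounds for Compact Subsets of a Control Set

In this section the dimension $d$ is arbitrary.

### 3.1 Loops

A *loop* is a triple $(T,x,u)$ with $T>0$, $x\in\operatorname{int}D$ and $\varphi(T,x,u)=x$. Only $u|_{[0,T]}$ matters, and we extend it periodically when the loop is repeated. The *monodromy* of the loop is $A=(\mathrm d\varphi_{T,u})_x$, and the eigenvalues of $A$ are its *multipliers*.

**3.1 Proposition:** *$\Lambda(D)=\inf\frac1T\log J^+(A)$, where the infimum is taken over all loops.*

**Proof:** Denote the right-hand side by $\Lambda'\ge0$. Let $(u,x)$ be a pair as in (1). Follow its trajectory up to time $t$ and return to $x$ by Corollary 2.2. The resulting loop has period at least $t$, so
$$\Lambda't\le\log\|(\mathrm d\varphi_{t,u})_x^\wedge\|+d\log L.$$
Hence $\Lambda'\le\Lambda(D)$.

Conversely, take a loop $(T,x,u)$, a compact neighborhood $N\subset\operatorname{int}D$ of $x$, and $n\in\mathbb N$. For $s<1$ close to $1$ we have $\varphi(nT,x,su)\in N$ and $\|(\mathrm d\varphi_{nT,su})_x^\wedge\|\le2\|(A^n)^\wedge\|$. Returning to $x$ by Corollary 2.2 gives a periodic pair that is allowed in (1). Therefore
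$$\Lambda(D)\le\frac1{nT}\log\big(2L^d\|(A^n)^\wedge\|\big),$$
with $L$ independent of $n$. Now let $n\to\infty$. $\square$

We also put
$$\delta(D):=\inf\frac1T\log|\det A|,$$
again over all loops. By Liouville's formula this is the infimum of the mean divergence along loops. Clearly $\Lambda(D)\ge\max\{0,\delta(D)\}$.

### 3.2 The Main Result

**3.2 Theorem:** *Assume (A). For every compact $K\subset\operatorname{int}D$ and every $\varepsilon>0$ there is a compact $Q\subset\operatorname{int}D$ such that $(K,Q)$ is admissible and $h_{\rm inv}(K,Q)\le\Lambda(D)+\varepsilon$.*

**Proof:** Choose a loop $(T,x_0,u)$ with $\frac1T\log J^+(A)<\Lambda(D)+\varepsilon$, and work in a chart centered at $x_0$. By Lemma 2.1 there are a closed ball $B_0\subset\operatorname{int}D$ around $x_0$ and $L\ge1$ such that each $y\in B_0$ is steered to $x_0$ by a control $v_y$ whose transition map is $L$-Lipschitz on $B_0$.

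Fix $n$ and put $g:=\varphi_{nT,u}$. Let $B\subset B_0$ be a closed ball around $x_0$ whose radius $r$ is so small that $g(B)$ lies in $B_0$ and within distance $r$ of the ellipsoid $A^nB$. Then $g(B)$ is covered by $N\le C\|(A^n)^\wedge\|$ balls of radius $r/L$ with centers $y_j\in g(B)$, where $C$ depends only on $d$ and $L$. Consider the $N$ controls that consist of $u|_{[0,nT]}$ followed by $v_{y_j}$. Each lasts at least $nT$, and each point of $B$ is brought back to $B$ by one of them. By compactness, there are also finitely many controls, say $N_0$, such that each point of $K$ is brought to $B$ by one of them.

Let $Q$ be the union of the trajectory segments of these controls that start in $B$, respectively $K$, and end in $B$. This set is compact, and it lies in $\operatorname{int}D$ by (3). Concatenation shows that $(K,Q)$ is admissible and that $r_{\rm inv}(\tau,K,Q)\le N_0N^{\lceil\tau/(nT)\rceil}$. Hence
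$$h_{\rm inv}(K,Q)\le\frac1{nT}\log\big(C\|(A^n)^\wedge\|\big),$$
which is less than $\Lambda(D)+\varepsilon$ for large $n$. $\square$

## 4 Twisted Control Sets

In this section and the next, $M$ is a surface.

**4.1 Definition:** The control set $D$ is *twisted* if some loop has non-real multipliers.

### 4.1 Continuation of Loops

Let $u^0\in\mathcal U$ be the control of $\Sigma$ obtained by reparametrizing the control of Theorem 2.3.

**4.2 Lemma:** *Suppose that $u$ agrees with $u^0$ on some interval $[0,\varepsilon]$. If $x\in\operatorname{cl}D$ and $\varphi(T,x,u)=x$ for some $T>0$, then $x\in\operatorname{int}D$.*

**Proof:** We may assume $\varepsilon\le T$. The trajectory is locally controllable on $[0,\varepsilon]$, and hence on $[0,T]$, because transition maps are diffeomorphisms. So $x$ has a neighborhood $N$ in which every point can be steered to every other. Choose $z\in N\cap D$. Every point of $N$ lies on a trajectory from $z$ to $z$, and the no-return property gives $N\subset D$. $\square$

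For an endomorphism $A$ of a plane with $\det A>0$, put
$$\chi(A):=\frac{\operatorname{tr}A}{2\sqrt{\det A}}.$$
The eigenvalues are real and positive iff $\chi(A)\ge1$. If $|\chi(A)|<1$, they are non-real with arguments $\pm\arccos\chi(A)$. In particular, $1$ is not an eigenvalue when $\chi(A)<1$.

**4.3 Proposition:** *Suppose that some loop has $\det A>0$ and $\chi(A)<1$. Then there is a continuous family of loops $(t,x(t),\tilde u)$, $t\in[t_*,t_*+\kappa]$, with multipliers $r(t)\mathrm e^{\pm\mathrm i\vartheta(t)}$, where $\vartheta(t)\in(0,\pi)$ and $\vartheta(t)\ne\vartheta(t_*)$ for $t\neq t_*$.*

**Proof:** Let $(T,x,u)$ be the given loop. Let $\tilde u$ consist of $u^0|_{[0,\varepsilon]}$ followed by $u$, and put $g_t:=\varphi_{t,\tilde u}$ and $t_1:=T+\varepsilon$. For small $\varepsilon$, the map $g_{t_1}$ is $C^1$-close to $\varphi_{T,u}$ near $x$. Since $1$ is not an eigenvalue of $A$, the map $g_{t_1}$ has a fixed point $x(t_1)\in\operatorname{int}D$ with positive determinant and $\chi<c$, for some $c\in(-1,1)$.

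We now decrease $t$. By the implicit function theorem, the fixed point continues uniquely as a fixed point $x(t)$ of $g_t$ as long as $\chi(t):=\chi((\mathrm dg_t)_{x(t)})<1$. The determinant remains positive because it never vanishes. Let $(t_*,t_1]$, with $t_*\ge0$, be the maximal interval on which the branch exists and satisfies $x(t)\in\operatorname{int}D$ and $\chi(t)<c$.

As $t\to0$, the maps $g_t$ converge to the identity in $C^1$, uniformly on $\operatorname{cl}D$. So $t_*=0$ would imply $\chi(t)\to1$, and therefore $t_*>0$. Let $x_*\in\operatorname{cl}D$ be an accumulation point of $x(t)$ as $t\downarrow t_*$. It is a fixed point of $g_{t_*}$ with positive determinant and $\chi\le c$. By Lemma 4.2, it lies in $\operatorname{int}D$. The implicit function theorem gives a unique local branch through $(t_*,x_*)$. This branch meets $x(\cdot)$ at times arbitrarily close to $t_*$, so by uniqueness it extends $x(\cdot)$ beyond $t_*$. Maximality now forces $\chi(t_*)=c$. For $t$ slightly larger than $t_*$ we have $-1<\chi(t)<c$, and the claim follows with $\vartheta=\arccos\chi$. $\square$

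### 4.2 The Main Result

**4.4 Theorem:** *Let $M$ be a surface and assume (A).*

*(i) If $D$ is not twisted, then every loop with $\det A>0$ has two positive multipliers.*

*(ii) If $D$ is twisted, then $\Lambda(D)=\max\{0,\delta(D)\}$.*

**Proof:** Part (i) follows from Proposition 4.3. For (ii), it suffices to show that every loop $(T,x,u)$ satisfies
$$\Lambda(D)\le\frac1T\log^+|\det A|.\tag{4}$$
If the multipliers have equal moduli, this follows from Proposition 3.1. Otherwise they are real, say $|\mu_1|>|\mu_2|$, with eigenvectors $e_1,e_2$.

*Step 1.* We construct a loop at $x$ whose monodromy $R$ maps $e_1$ into $\mathbb Re_2$. Since $D$ is twisted, Proposition 4.3 applies. Let $A_t$ be the monodromies of its family. After decreasing $\kappa$, Lemma 2.1 provides steering operators $P_t:T_xM\to T_{x(t)}M$ and $P'_t:T_{x(t)}M\to T_xM$ that are continuous in $t$.

The operator $(A_t-r\cos\vartheta)/(r\sin\vartheta)$ is a complex structure on $T_{x(t)}M$, continuous in $t$, for which $A_t$ is multiplication by $r(t)\mathrm e^{\mathrm i\vartheta(t)}$. Let $\psi(t)$ be a continuous argument of the quotient of the nonzero vectors $P_te_1$ and $(P'_t)^{-1}e_2$ in this complex line. Since $\vartheta$ is not constant, for large $n$ the function $n\vartheta+\psi$ takes a value in $\pi\mathbb Z$ at some $t$. Then $R:=P'_tA_t^nP_t$ has the required property.

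*Step 2.* In the basis $e_1,e_2$ we have $R_{11}=0$. Hence
$$\operatorname{tr}(RA^k)=R_{22}\mu_2^k,\qquad\det(RA^k)=\det R\,(\det A)^k.$$
The eigenvalues of a $2\times2$ matrix are bounded in modulus by $|\operatorname{tr}|+|\det|^{1/2}$. Since $|\mu_2|\le|\det A|^{1/2}$, those of $RA^k$ are at most $C|\det A|^{k/2}$, with $C$ independent of $k$. Thus $J^+(RA^k)\le C\max\{1,|\det A|\}^k$. The operator $RA^k$ is the monodromy of a loop of period at least $kT$. Applying Proposition 3.1 and letting $k\to\infty$ gives (4). $\square$

## 5 Lower Bounds on Surfaces

### 5.1 The Flux Lemma

The integrand in the following lemma can be exponentially large, and so can the integral of its absolute value. No controllability is assumed.

**5.1 Flux lemma:** *Consider a smooth control-affine system with compact convex control range on a closed oriented surface $S$. For every smooth vector field $Z$ and every smooth $1$-form $\beta$ there is $C$ such that*
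$$\Big|\int_S(\varphi_{\tau,u}^*\beta)(Z)\,\mathrm d\!\operatorname{vol}\Big|\le C(1+\tau)^2\qquad\text{for all }\tau\ge0,\ u\in\mathcal U.$$

**Proof:** By continuity we may assume that $u$ is piecewise constant. Write $\varphi_t:=\varphi_{t,u}$ and $X_t:=F_{u(t)}$. For an integrable $1$-form $\omega$ put
$$I_t(\omega):=\int_S(\varphi_t^*\omega)(Z)\,\mathrm d\!\operatorname{vol}.$$
We estimate $I_\tau$ on closed forms and on angle forms, and then write $\beta$ as a superposition of these.

*Step 1.* Let $\omega$ be smooth and closed. Cartan's formula gives $\varphi_t^*\omega=\omega+\mathrm dG_t$ with $G_t=\int_0^t\omega(X_s)\circ\varphi_s\,\mathrm ds$, and $|G_t|\le Ct$. Integrating by parts, we get
$$|I_t(\omega)|=\Big|I_0(\omega)-\int_SG_t\operatorname{div}Z\,\mathrm d\!\operatorname{vol}\Big|\le C(1+t).\tag{5}$$

*Step 2.* Fix a complex structure on $S$ compatible with the orientation, and let $\Delta\subset S\times S$ be the diagonal. For a holomorphic chart $z:W\to\mathbb C$ consider
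$$\eta_W:=\frac1{2\pi}\,\mathrm d\arg\big(z(x)-z(y)\big)\quad\text{on }(W\times W)\setminus\Delta.$$
Call a smooth $1$-form on $(S\times S)\setminus\Delta$ *angular* if its difference with each $\eta_W$ extends smoothly across $\Delta$. The difference quotient of a change of charts is holomorphic and nowhere zero, so the difference of any two forms $\eta_W$ extends smoothly. A partition of unity therefore produces an angular form $\eta$.

Since the $\eta_W$ are closed, $\mathrm d\eta$ extends to a smooth closed $2$-form on $S\times S$. By the Künneth formula, after subtracting a smooth $1$-form from $\eta$ we have
$$\mathrm d\eta=p_1^*\omega_1+p_2^*\omega_2+\sum_jp_1^*a_j\wedge p_2^*b_j.\tag{6}$$
Here $p_1,p_2$ are the projections, $\omega_1,\omega_2$ are smooth $2$-forms on $S$, and the $a_j,b_j$ are finitely many smooth closed $1$-forms on $S$.

Let $\eta_y$ be the pullback of $\eta$ to $S\setminus\{y\}$ under $x\mapsto(x,y)$. Since $|\eta_y(x)|\le C/\operatorname{dist}(x,y)$, the forms $\eta_y$ are bounded in $L^1$. Applying Stokes' theorem outside a shrinking disc around $y$ gives
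$$-\int_S\mathrm d\psi\wedge\eta_y=\psi(y)+\int_S\psi\,\omega_1\qquad\text{for all }\psi\in C^\infty(S).\tag{7}$$

*Step 3.* We claim that there is a number $H=H(\tau,u)$, independent of $y$, such that
$$|I_\tau(\eta_y)-H|\le C(1+\tau)^2\qquad\text{for all }y\in S.\tag{8}$$
The maps $\Phi_t:=\varphi_t\times\varphi_t$ preserve the complement of $\Delta$ and are generated by $\hat X_t:=(X_t,X_t)$. In a holomorphic chart, with $X_t$ regarded as a complex-valued function,
$$\eta_W(\hat X_t)(z,z')=\frac1{2\pi}\operatorname{Im}\frac{X_t(z)-X_t(z')}{z-z'}.$$
The fields $X_t$ are uniformly Lipschitz, so $|\eta(\hat X_t)|\le C$. Cartan's formula yields
$$\Phi_\tau^*\eta=\eta+\mathrm d\ell+\int_0^\tau\Phi_t^*\big(\iota_{\hat X_t}\mathrm d\eta\big)\,\mathrm dt,\qquad \ell:=\int_0^\tau\eta(\hat X_t)\circ\Phi_t\,\mathrm dt,$$
and $|\ell|\le C\tau$. Pull this identity back under $x\mapsto(x,y)$ and use (6). On $S\setminus\{y\}$ we obtain
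$$\varphi_\tau^*\eta_{\varphi_\tau(y)}=\eta_y+\mathrm d\ell(\cdot,y)+\int_0^\tau\varphi_t^*(\iota_{X_t}\omega_1)\,\mathrm dt-\sum_j\int_0^\tau b_j(X_t)(\varphi_t(y))\;\varphi_t^*a_j\,\mathrm dt.$$
Evaluate on $Z$ and integrate over $S$. The four terms on the right contribute as follows.

- The first contribution is bounded by $C$.
- The second equals $-\int_S\ell(\cdot,y)\operatorname{div}Z\,\mathrm d\!\operatorname{vol}$. No boundary term arises at $y$, because $\ell$ is bounded. Its modulus is at most $C\tau$.
- The third does not depend on $y$. We call it $H$.
- The fourth has modulus at most $C\int_0^\tau(1+t)\,\mathrm dt$ by (5).

Since $\varphi_\tau$ is surjective, (8) follows. We will not need any bound on $H$.

*Step 4.* Put $\sigma:=\mathrm d\beta$, so that $\int_S\sigma=0$, and define the $1$-form $\gamma:=\int_{y\in S}\eta_y\,\sigma(y)$. Locally, $\gamma$ is the sum of a smooth form and the convolution of a locally integrable kernel with a smooth compactly supported function. Hence $\gamma$ is smooth. Integrating (7) against $\sigma$ gives $\mathrm d\gamma=\sigma$. So $\beta-\gamma$ is closed, and (5) applies to it. Finally, by Fubini's theorem, $\int_S\sigma=0$ and (8),
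$$|I_\tau(\gamma)|=\Big|\int_{y\in S}\big(I_\tau(\eta_y)-H\big)\,\sigma(y)\Big|\le C(1+\tau)^2.\qquad\square$$

We now localize the lemma on an arbitrary surface $M$. Let $V\subset\operatorname{int}D$ and $W\subset\mathcal A(D)$ be relatively compact open discs, each with a chosen orientation. Define the open set
$$E(\tau,u):=\{x\in V:\ \varphi_{\tau,u}(x)\in W\text{ and }(\mathrm d\varphi_{\tau,u})_x\text{ preserves these orientations}\}.$$

**5.2 Corollary:** *If $Z$ and $\beta$ are smooth with compact supports in $V$ and $W$, respectively, then*
$$\Big|\int_{E(\tau,u)}(\varphi_{\tau,u}^*\beta)(Z)\,\mathrm d\!\operatorname{vol}\Big|\le C(1+\tau)^2.$$

**Proof:** Choose a compact connected subsurface $N$ with smooth, possibly empty, boundary whose interior contains $\operatorname{cl}D\cup\operatorname{cl}W$. Multiply all $f_i$ by a smooth function $\zeta\ge0$ that is supported in $\operatorname{int}N$ and equals $1$ near $\operatorname{cl}D$. A trajectory of the new system that starts in $V$ never meets $\{\zeta=0\}$, so it is a reparametrized trajectory of $\Sigma$. By (3), the trajectories from $V$ to $W$ of either system lie in $\operatorname{int}D$, where the two systems agree. Hence the integral is unchanged.

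Extend the new system by zero to a closed surface containing $N$, and lift it to the orientation double cover. The oriented discs $V,W$ have canonical lifts $\tilde V,\tilde W$, and $E(\tau,u)$ corresponds to the set of points of $\tilde V$ that are mapped into $\tilde W$. If $\tilde V$ and $\tilde W$ lie in different components of the cover, this set is empty. Otherwise apply Lemma 5.1 to their component, with $Z$ lifted to $\tilde V$, with $\beta$ lifted to $\tilde W$, and with a metric that agrees with the lifted one on the support of $Z$. $\square$

### 5.2 The Main Result

**5.3 Theorem:** *Let $M$ be a surface and assume (A). For all compact sets $K\subset\operatorname{int}D$ and $Q\subset\mathcal A(D)$ there is $C$ such that*
$$\operatorname{vol}\big(K\cap\varphi_{\tau,u}^{-1}(Q)\big)\le C(1+\tau)^2\,\mathrm e^{-\Lambda(D)\tau}\qquad\text{for all }\tau\ge0,\ u\in\mathcal U.$$

**Proof:** Write $\Lambda:=\Lambda(D)$ and $\varphi:=\varphi_{\tau,u}$. We may assume $\Lambda>0$.

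*Step 1.* Suppose that $D$ is twisted. Then $\delta(D)=\Lambda$ by Theorem 4.4(ii). For $x\in K\cap\varphi^{-1}(Q)$, steer $\varphi(x)$ back to $x$ by Corollary 2.2. The resulting loop has period at least $\tau$, so $L^2|\det(\mathrm d\varphi)_x|\ge\mathrm e^{\Lambda\tau}$. A change of variables gives
$$\operatorname{vol}(K\cap\varphi^{-1}(Q))\le L^2\operatorname{vol}(Q)\,\mathrm e^{-\Lambda\tau}.$$

*Step 2.* From now on $D$ is not twisted. Fix $x_0\in\operatorname{int}D$. We split $K$ and $Q$ into finitely many small compact pieces and use Lemma 2.1. This allows us to assume that $K\subset V$ and $Q\subset W$ for discs as above, and that there are smooth families of steering operators
$$P(x):T_{x_0}M\to T_xM\quad(x\in V),\qquad P'(y):T_yM\to T_{x_0}M\quad(y\in W).$$
The set $V\cap\varphi^{-1}(W)$ is the union of the sets $E=E(\tau,u)$ for the two orientations of $W$, so it suffices to treat one choice of orientations. For $x\in E$ the operator
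$$B(x):=P'(\varphi(x))\,(\mathrm d\varphi)_x\,P(x)$$
is the monodromy of a loop at $x_0$ of period at least $\tau$.

Since $V$ and $W$ are connected, the sign of $\det B(x)$ is the same for all $\tau$, $u$ and $x\in E(\tau,u)$. If it is negative, then there is a loop at $x_0$ with negative determinant. In that case we fix one such loop and append it to all controls that steer $W$ to $x_0$. We may therefore assume $\det B>0$. By Theorem 4.4(i), the eigenvalues $\mu_1,\mu_2$ of $B(x)$ are positive. Proposition 3.1 now gives
$$\mathrm e^{\Lambda\tau}\le J^+(B(x))\le(1+\mu_1)(1+\mu_2)=1+\operatorname{tr}B(x)+\det B(x).\tag{9}$$

*Step 3.* Choose smooth functions $a,b$ with values in $[0,1]$ and compact supports in $V$ and $W$, such that $a=1$ on $K$ and $b=1$ on $Q$. We integrate (9) over $E$ with the weight $q(x):=a(x)b(\varphi(x))$. The first term contributes at most $\operatorname{vol}(V)$. The third contributes at most
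$$C\int_E|\det(\mathrm d\varphi)_x|\,\mathrm d\!\operatorname{vol}\le C\operatorname{vol}(W).$$
For the second, let $e_1,e_2$ be a basis of $T_{x_0}M$ with dual basis $e^1,e^2$, and put
$$Z_i(x):=a(x)P(x)e_i,\qquad\beta_i(y):=b(y)\,e^i\circ P'(y).$$
These vector fields and $1$-forms do not depend on $\tau$ or $u$, and $q\operatorname{tr}B=\sum_i(\varphi^*\beta_i)(Z_i)$ on $E$. Corollary 5.2 yields
$$\int_Eq\operatorname{tr}B\,\mathrm d\!\operatorname{vol}\le C(1+\tau)^2.\tag{10}$$
Altogether, $\mathrm e^{\Lambda\tau}\int_Eq\,\mathrm d\!\operatorname{vol}\le C(1+\tau)^2$. Since $q=1$ on $K\cap\varphi^{-1}(Q)$, the theorem follows. $\square$

The next corollary is not used later, but it explains why horseshoes do not lower the entropy on a surface. Wherever one occurs, there are also loops whose unstable growth is almost reduced to the growth of area.

**5.4 Corollary:** *Let $M$ be a surface and assume (A). If some map $g=\varphi_{T,u}$, $T>0$, has a hyperbolic fixed point $x_0\in\operatorname{int}D$ with a transverse homoclinic point, then $D$ is twisted. In particular, $\Lambda(D)=\max\{0,\delta(D)\}$.*

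**Proof:** Suppose that $D$ is not twisted. Passing to $g^2$, we may choose a chart at $x_0$ in which the local invariant manifolds are the axes and $A=(\mathrm dg)_{x_0}=\operatorname{diag}(\mu_1,\mu_2)$ with $\mu_1>1>\mu_2>0$. Apply Steps 2 and 3 above with $V=W$ an oriented disc around $x_0$, and with $a=b=1$ near $x_0$. Then $R:=P(x_0)P'(x_0)$ is the monodromy of a loop, and $\det R>0$. We have $R_{11}\ne0$, since otherwise $\chi(RA^k)\to0$ and $D$ would be twisted.

Fix a small $\varepsilon>0$. By the Smale–Birkhoff theorem [9, Sec. 6.5], some iterate $h$ of $g$ has a horseshoe with two branches on a coordinate rectangle of diameter less than $\varepsilon$ around $x_0$. It can be chosen so that $\mathrm dh$ preserves and uniformly expands the horizontal cone of slope $\varepsilon$, and $\mathrm dh^{-1}$ does the same for the vertical cone. Thus $h^n$ maps $2^n$ disjoint vertical strips of the rectangle onto horizontal strips. For even $n$ it preserves orientation on at least half of them.

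On these strips, the cone conditions show that $N:=\mathrm dh^n$ satisfies
$$|N_{12}|,|N_{21}|\le\varepsilon|N_{11}|,\qquad|\det N|\le|N_{11}|,$$
and that $|N_{11}|\to\infty$ uniformly. Hence also $|N_{22}|\le\varepsilon|N_{11}|$ for large $n$. If $\varepsilon$ is small enough, it follows that on the orientation-preserving strips
$$|\operatorname{tr}B(x)|=\big|\operatorname{tr}\big(P(x)P'(h^n(x))N\big)\big|\ge\tfrac12|R_{11}||N_{11}|.$$
Each horizontal segment across a strip is mapped across the whole rectangle. So the coordinate integral of $|N_{11}|$ over a strip is at least the area of the rectangle. As $\operatorname{tr}B>0$ on $E$, the left-hand side of (10) is at least a positive constant times $2^n$, while $\tau$ is proportional to $n$. This contradicts (10). $\square$

## 6 Entropy of Control Sets on Surfaces

### 6.1 The Main Result

**6.1 Theorem:** *Let $M$ be a surface and assume (A). For every compact $K\subset\operatorname{int}D$ of positive volume,*
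$$\inf_Qh_{\rm inv}(K,Q)=\Lambda(D),$$
*where $Q$ ranges over the compact subsets of $D$ for which $(K,Q)$ is admissible. If $D$ is twisted, this number equals $\max\{0,\delta(D)\}$.*

**Proof:** Theorem 3.2 gives "$\le$". For any such $Q$, the set $K$ is covered by $r_{\rm inv}(\tau,K,Q)$ sets of the form $\varphi_{\tau,u}^{-1}(Q)$. Since $Q\subset D\subset\mathcal A(D)$, Theorem 5.3 implies
$$r_{\rm inv}(\tau,K,Q)\ge\frac{\operatorname{vol}(K)}{C(1+\tau)^2}\,\mathrm e^{\Lambda(D)\tau},\tag{11}$$
which gives "$\ge$". The last assertion is Theorem 4.4(ii). $\square$

To pass from compact subsets to $D$ itself we vary the control range, as is customary in the theory of control sets [5]. Let $\Sigma^\rho$ be the system with control range $\rho U$, and write $h^\rho_{\rm inv}$ for its invariance entropy. An equilibrium $F_w(x)=0$ is *linearly controllable* if the linearization at $(x,w)$ satisfies Kalman's rank condition. On a surface this means that the vectors $f_i(x)$ and $[F_w,f_i](x)$, $1\le i\le m$, span $T_xM$. It holds, for instance, at all equilibria of any scalar equation $\ddot x=G(x,\dot x)+u$.

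**6.2 Theorem:** *Let $M$ be a surface, and let $\rho$ range over an open interval in $(0,\infty)$. Let $D^\rho$ be an increasing family of control sets of the systems $\Sigma^\rho$, each satisfying (A). Assume that all equilibria $(x,w)\in\operatorname{cl}D^\rho\times\rho U$ are linearly controllable. Then for all but countably many $\rho$,*
$$h^\rho_{\rm inv}(K,\operatorname{cl}D^\rho)=h^\rho_{\rm inv}(K,D^\rho)=\Lambda(D^\rho)$$
*for every compact $K\subset\operatorname{int}D^\rho$ of positive volume.*

**Proof:** *Step 1.* We show that $\operatorname{cl}D^\rho\subset\mathcal A(D^{\rho'})$ for $\rho<\rho'$, where the right-hand side refers to $\Sigma^{\rho'}$. Let $x\in\operatorname{cl}D^\rho$. By compactness of the space of controls, some $u$ with values in $\rho U$ keeps $x(t):=\varphi(t,x,u)$ in $\operatorname{cl}D^\rho$. It suffices to prove that this trajectory, with the control $(v,w)=(1,u)$, is regular on $[0,1]$ for the auxiliary system of $\Sigma^{\rho'}$. Indeed, $x$ can then be steered to all points near $x(1)$, and hence into $D^\rho$.

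The control $(1,u)$ stays in a compact subset of $(\frac12,2)\times\operatorname{int}(\rho'U)$. Suppose that the linearization is not controllable. Then a nowhere vanishing solution $p(t)$ of the adjoint equation annihilates $F_{u(t)},f_1,\dots,f_m$ at $x(t)$ for almost all $t\in[0,1]$. Let $\mathcal N$ be the space of smooth vector fields $Y$ with $p(t)Y(x(t))\equiv0$. It contains $f_0,\dots,f_m$. Differentiation shows that each $Y\in\mathcal N$ satisfies
$$p(t)[F_{u(t)},Y](x(t))=0\quad\text{for almost all }t.\tag{12}$$

Let $Y,Y'\in\mathcal N$. Choose $t$ such that (12) holds for $Y,Y',f_1,\dots,f_m$, and put $F:=F_{u(t)}$. Linear controllability of the equilibria excludes $F(x(t))=0$. Hence $F(x(t))$ spans the line $\ker p(t)$, and there are constants $c,c'$ such that $Y-cF$ and $Y'-c'F$ vanish at $x(t)$. Their bracket vanishes there too, that is,
$$[Y,Y']=c[F,Y']-c'[F,Y]\quad\text{at }x(t).$$
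By (12) and continuity, $[Y,Y']\in\mathcal N$. So $\mathcal N$ contains the Lie algebra generated by the $f_i$, contradicting (A).

*Step 2.* By Step 1, Theorem 5.3 applies to $\Sigma^{\rho'}$ with $Q=\operatorname{cl}D^\rho$. Every control of $\Sigma^\rho$ is a control of $\Sigma^{\rho'}$. Arguing as for (11) and using Theorem 3.2, we obtain
$$\Lambda(D^{\rho'})\le h^\rho_{\rm inv}(K,\operatorname{cl}D^\rho)\le h^\rho_{\rm inv}(K,D^\rho)\le\Lambda(D^\rho)\qquad\text{for all }\rho'>\rho.$$
The function $\rho\mapsto\Lambda(D^\rho)$ is nonincreasing, so it is continuous outside a countable set. At each point of continuity, let $\rho'\downarrow\rho$. $\square$

### 6.2 Examples

In the planar examples we make the solutions complete by multiplying the vector fields by a positive function that equals $1$ on a large disc. The first example is a non-hyperbolic control set whose entropy can now be computed.

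**6.3 Example:** For $0<c<1$ consider
$$\dot x=y,\qquad\dot y=(c+x^2)y+x-x^3+u,\qquad|u|\le1.$$
The segment $[-1,1]\times\{0\}$ consists of linearly controllable equilibria with interior control values, so it lies in the interior of a control set $D$. This set is bounded, because the proper function
$$\tfrac12y^2+\tfrac14x^4-\tfrac12x^2+\tfrac c2\big(\tfrac c2x^2+\tfrac14x^4-xy\big)$$
increases along all trajectories outside a compact set. The origin is a saddle and $(1,0)$ is an unstable focus, so $D$ is twisted and not uniformly hyperbolic. The divergence is $c+x^2$, whence $\delta(D)=c$. Theorem 4.4 gives $\Lambda(D)=c$, although the sum of the positive exponents exceeds $c$ at every equilibrium. Since the divergence is at least $c$ on $\operatorname{cl}D$, Liouville's formula gives $h_{\rm inv}(K,D)\ge c$. Hence $h_{\rm inv}(K,D)=c$ for all compact $K\subset\operatorname{int}D$ of positive volume.

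Without twisting, $\Lambda(D)$ can exceed $\max\{0,\delta(D)\}$. For $\dot x=5x+u_1$, $\dot y=y^3-y+u_2$ with $|u_i|\le1$, the control set around the origin has $\Lambda(D)=5$ and $\delta(D)=4$.

The second example shows that $D$ itself cannot replace its compact subsets in Theorem 6.1, and that exceptional parameters occur in Theorem 6.2.

**6.4 Example:** Consider
$$\dot x=u_1x+x^3+\tfrac12+u_2,\qquad\dot y=(1+2u_1)y+y^3+u_3,$$
with $|u_1|,|u_3|\le1$ and $|u_2|\le\frac12$. The control vector fields span the plane everywhere. At each point of $R:=(-\frac14,0)\times(-\frac14,\frac14)$ the available velocities contain a neighborhood of zero, so $R$ lies in a control set $D$. The sets $\{x\ge0\}$, $\{|x|\ge2\}$ and $\{|y|\ge2\}$ are forward invariant, so $D\subset(-2,0)\times(-2,2)$.

Along a loop we have $\frac{\mathrm d}{\mathrm dt}\log|x|\le u_1+x^2$, so $u_1+x^2$ has nonnegative mean. The divergence is $1+3(u_1+x^2)+3y^2$, and therefore $\Lambda(D)\ge\delta(D)\ge1$. On the other hand, the single control $u\equiv(-1,-\frac12,0)$ keeps all of $R$ in $R$, with trajectories converging to the boundary point $(0,0)$. Thus $h_{\rm inv}(K,D)=0$ for every compact $K\subset R$. For $\rho$ near $1$, the control sets of $\Sigma^\rho$ containing $(-\frac18,0)$ satisfy the assumptions of Theorem 6.2, and $\rho=1$ is exceptional.

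The last example shows that the restriction to surfaces is necessary.

**6.5 Example:** Let $d\ge3$, and let $f_0$ generate the suspension flow of a hyperbolic automorphism of $\mathbb T^{d-1}$ on the mapping torus $M$. Let $f_1,\dots,f_m$ span every tangent space, and let $U$ be the unit ball. The drift preserves a finite volume and is therefore recurrent, so $\Sigma^\rho$ is controllable for every $\rho>0$. Hence $D^\rho=M$ is compact and $h^\rho_{\rm inv}(K,M)=0$.

Choose $T$ such that the time-$T$ map of $f_0$ strictly preserves an unstable cone field and expands its vectors by a factor greater than $2$. For small $\rho$, all maps $\varphi_{T,u}$ of $\Sigma^\rho$ have the same property, and there are no equilibria. Consequently $\Lambda(D^\rho)\ge(\log2)/T>0$ for all small $\rho$. The conclusions of Theorems 6.1 and 6.2 both fail.
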